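\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ns}[1]{\lVert #1\rVert_{\sharp}}
\newcommand{\nt}[1]{\lVert #1\rVert_{2}}
\newcommand{\np}[1]{\lVert #1\rVert_{\ell_p}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}
\title{\bf Stable and robust $\ell_p$-constrained recovery for arbitrary signal models via robust width property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

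\noindent
{\bf Abstract}: Zhou and Yu characterized $\ell_p$-constrained compressive sensing by the robust width property, for signal models that come with a decomposable norm. We weaken this hypothesis and construct suitable norms for general models. Every union of $M$ subspaces of dimension at most $k$ has a norm whose minimization recovers any given signal in it, stably and robustly, from $O(k+\log M)$ Gaussian measurements. Neither the angles between the subspaces nor the ambient dimension enter. Uniform recovery holds up to relative error $\delta$ with $O(k\log(3/\delta)+\log M)$ measurements, and without this error with $O((k+\log M)^2)$ measurements. The first uniform result extends to all symmetric cones. We also determine the robust width constant of Gaussian matrices for every norm and every $1\le p\le\infty$. This improves the known noise bound for large $p$, already for sparse vectors.\\
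{\bf Keywords}: Compressive sensing; Robust width property; Union of subspaces; Convex regularization; Gaussian width.

\section{Introduction}
Compressive sensing (CS) seeks to recover a signal $x^\natural$ in a finite-dimensional Hilbert space $\cH$ from few measurements $y=\Phi x^\natural+e$, given that $x^\natural$ is near a model set $\cA$. If the noise satisfies $\np{e}\le\varepsilon$, the standard estimator is a solution $x^\star$ of
\begin{align}
\min_x\ \ns{x}\quad\text{subject to}\quad\np{\Phi x-y}\le\varepsilon, \label{prog}
\end{align}
and the desired guarantee is
\begin{align}
\nt{x^\star-x^\natural}\le C_0\ns{x^\natural-a}+C_1\varepsilon\qquad\text{for all }a\in\cA. \label{guar}
\end{align}
Cahill and Mixon \cite{cm} for $p=2$, and Zhou and Yu \cite{zy} for $p\ge1$, showed that (\ref{guar}) is equivalent, up to constants, to the robust width property (RWP). For Gaussian matrices, \cite{zy} and \cite{dlr} obtain $C_1\asymp m^{-1/p}$ with $m$ measurements. The characterization assumes that $(\cH,\cA,\ns{\cdot})$ is a \emph{CS space}. This is an exact decomposability condition, which has been verified for particular models such as sparse vectors and low-rank matrices.

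Much less is known for a general model. A union of $M$ subspaces of dimension $k$ is stably embedded by $O(k+\log M)$ random measurements \cite{bd}, but the general decoders that attain this count are nonconvex \cite{b,bdppg}. Guarantees for convex programs depend on the geometry of the chosen regularizer \cite{crpw,tg}, and natural choices can be far from optimal \cite{ojfeh}. The closest result we know is due to Chandrasekaran, Recht, Parrilo and Willsky \cite{crpw}: a vertex of a \emph{vertex-transitive} polytope with $M$ vertices is recovered by its atomic norm from $O(\log M)$ measurements.

We show that neither decomposability nor symmetry is needed. We first prove the RWP characterization under a single inequality, which defines a \emph{weak CS space}. Our main contribution is a construction of norms that satisfy this inequality and whose unit balls have small Gaussian width. For an arbitrary union of $M$ subspaces of dimension at most $k$, it gives the following.
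\begin{center}
\begin{tabular}{ll}
\hline
Guarantee for (\ref{prog}) & Gaussian measurements\\
\hline
(\ref{guar}) for any fixed $a\in\cA$, and all $x^\natural$, $e$ & $O(k+\log M)$\\
(\ref{guar}) for all $a$, $x^\natural$, $e$, with an extra term $\delta\nt{a}$ & $O(k\log(3/\delta)+\log M)$\\
(\ref{guar}) for all $a$, $x^\natural$, $e$ & $O((k+\log M)^2)$\\
\hline
\end{tabular}
\end{center}
The norms do not depend on $\Phi$, $p$ or the signal. These are existence results, and we do not claim that the norms can be evaluated efficiently.

We also sharpen the noise term. For a Gaussian matrix and a set of Gaussian width $w$, the correct order of the RWP constant is $m^{1/p}\sqrt{\min\{p,\log(m/w^2)\}}$. For $s$-sparse vectors in $\R^N$, the gain $\sqrt p$ was obtained in \cite{jhf} from at least $(s\log(eN/s))^{p/2}$ measurements, and it is absent from \cite{dlr,zy}. We obtain it from $O(e^ps\log(eN/s))$ measurements.

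Section 2 characterizes recovery in weak CS spaces. Sections 3 and 4 construct the norms. Section 5 treats Gaussian matrices and derives the recovery results, and Section 6 concludes. The letters $c,c_0,C$ denote positive absolute constants.

\section{Robust width property}
Let $\mathbb F$ be $\R$ or $\mathbb C$, let $1\le p\le\infty$, and let $B_\sharp$ be the unit ball of $\ns{\cdot}$.

\begin{definition}[\cite{cm,zy}]
A linear map $\Phi:\cH\to\mathbb F^m$ has the $(p,\rho,\alpha)$-RWP over $B_\sharp$ if $\np{\Phi x}<\alpha\nt{x}$ implies $\nt{x}\le\rho\ns{x}$.
\end{definition}

\begin{definition}
We call $(\cH,\cA,\ns{\cdot})$ a weak CS space with bound $L$ if $0\in\cA$ and
\begin{align}
\ns{a+v}\ge\ns{a}+\ns{v}-2L\nt{v}\qquad\text{for all }a\in\cA,\ v\in\cH. \label{weak}
\end{align}
\end{definition}

\head{Remark 1} In a CS space with bound $L$, each $v$ splits as $v_1+v_2$ with $\ns{a+v_1}=\ns{a}+\ns{v_1}$ and $\ns{v_2}\le L\nt{v}$. Two applications of the triangle inequality then give (\ref{weak}). So every CS space is a weak CS space with the same bound.

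\medskip
The next lemma isolates what the argument of \cite{cm,zy} uses. We allow a second norm for later use.

\begin{lemma}\label{det}
Let $a\in\cH$, and let $\lVert\cdot\rVert_*$ be a norm with $\ns{a+v}\ge\ns{a}+\lVert v\rVert_*-2L\nt{v}$ for all $v$. Suppose that $\Phi$ has the $(p,\rho,\alpha)$-RWP over the unit ball of $\lVert\cdot\rVert_*$, with $2\rho L<1$. Then for all $x^\natural$ and $\np{e}\le\varepsilon$, every solution of (\ref{prog}) satisfies
$$
\nt{x^\star-x^\natural}\le\max\Big\{\frac{2\rho}{1-2\rho L}\ns{x^\natural-a},\ \frac{2\varepsilon}{\alpha}\Big\}.
$$
\end{lemma}

\head{Proof.} Put $v=x^\star-x^\natural$. Since $\ns{x^\star}\le\ns{x^\natural}$,
$$
\ns{a+v}\le\ns{x^\star}+\ns{x^\natural-a}\le\ns{a}+2\ns{x^\natural-a}.
$$
Hence $\lVert v\rVert_*\le2\ns{x^\natural-a}+2L\nt{v}$. Also $\np{\Phi v}\le2\varepsilon$. If $\nt{v}>2\varepsilon/\alpha$, the RWP gives $\nt{v}\le\rho\lVert v\rVert_*$, and rearranging proves the claim.\done

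\begin{theorem}\label{char}
Let $(\cH,\cA,\ns{\cdot})$ be a weak CS space with bound $L$, and consider the statements:\\
(a) $\Phi$ has the $(p,\rho,\alpha)$-RWP over $B_\sharp$.\\
(b) For all $x^\natural$, $\varepsilon\ge0$ and $\np{e}\le\varepsilon$, every solution of (\ref{prog}) satisfies (\ref{guar}).\\
If $2\rho L<1$, then (a) implies (b) with $C_0=2\rho/(1-2\rho L)$ and $C_1=2/\alpha$. Conversely, (b) implies (a) for every $\rho>C_0$, with $\alpha=(1-C_0/\rho)/C_1$.
\end{theorem}

\head{Proof.} The first implication is Lemma \ref{det}. For the second, take $x^\natural=x$, $e=-\Phi x$ and $\varepsilon=\np{\Phi x}$. Then $y=0$ and $x^\star=0$, so (\ref{guar}) with $a=0$ reads $\nt{x}\le C_0\ns{x}+C_1\np{\Phi x}$. If $\np{\Phi x}<\alpha\nt{x}$, this gives $\nt{x}\le\rho\ns{x}$.\done

Theorem 1 of \cite{zy} is the case of a CS space, with $\rho\le1/(4L)$ in the first implication and $\rho=2C_0$ in the second. Of course any norm satisfies (\ref{weak}) for some large $L$. The number of Gaussian measurements is governed by the width of $LB_\sharp$, so the task is to keep that width small.

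\section{Every cone is close to a weak CS space}
From now on $\cH=\R^N$, $B_2$ is the Euclidean unit ball, and a \emph{cone} is a set $\cA\ne\{0\}$ that contains $0$ and is closed under multiplication by real scalars. For a subspace $V$, let $\pi_V$ be the orthogonal projection onto $V$ and $\gamma_V$ the standard Gaussian measure on $V$. Put $\gamma=\gamma_{\R^N}$, and let $g$ denote a standard Gaussian vector. We write $h_K(x)=\sup_{\theta\in K}\ip{\theta}{x}$ and $w(K)=\E h_K(g)$. A \emph{body} is an origin-symmetric compact convex set with nonempty interior.

We use Gaussian concentration \cite{l}: if $f$ is $1$-Lipschitz, then $\operatorname{Var}f(g)\le1$, and each of the events $\pm(f(g)-\E f(g))\ge t$ has probability at most $e^{-t^2/2}$. Its lower tail gives
\begin{align}
\E\dist(g,S)\le\sqrt{2\log(1/\gamma(S))}. \label{iso}
\end{align}
It also gives, for a body $G$ with gauge $\lVert\cdot\rVert_G$,
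\begin{align}
\gamma(G)\ge\tfrac12\quad\Longrightarrow\quad w(\{x:h_G(x)\le1\})=\E\lVert g\rVert_G\le3. \label{gauge}
\end{align}
Indeed, every symmetric slab containing $G$ has half-width at least $\sqrt{\pi/8}$. So the gauge is $\sqrt{8/\pi}$-Lipschitz, and its mean is at most $1+\sqrt{8/\pi}\sqrt{2\log2}<3$.

We shall build the dual ball of the regularizer. As in \cite{crpw}, we deduce good recovery from a subdifferential that is not too small in measure. There the measure is controlled by symmetry. Here we obtain it at all points of the model at once, by cutting away thin slices. The argument is a convex analogue of the familiar fact that a graph of large average degree has a subgraph of large minimum degree.

\begin{lemma}\label{trim}
Let $\cA$ be a cone, let $D\ge\max\{1,w((\cA-\cA)\cap B_2)^2\}$, and put $R=\sqrt D$. Let $\mathcal V$ be a family of at most $2e^D$ nonzero subspaces contained in $\cA$. There is a body $P$ such that:\\
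(i) $\gamma(P)\ge1-4e^{-8D}$ and $RB_2\subseteq P$;\\
(ii) $h_P(z)\le5R\nt{z}$ for $z\in\cA-\cA$;\\
(iii) $\gamma_{V^\perp}\{h\in V^\perp:u+h\in P\}\ge e^{-9D}$ for every $V\in\mathcal V$ and every $u\in\pi_VP$.
\end{lemma}

\head{Proof.} Put $Z=(\cA-\cA)\cap B_2$ and $\eta=e^{-9D}$. By concentration, $\gamma\{h_Z\le5R\}\ge1-e^{-8D}$. Intersecting this set with a large ball gives a body $P_0$ with $\gamma(P_0)\ge1-2e^{-8D}$. Among the nonempty symmetric compact convex sets $P\subseteq P_0$, choose one that maximizes
$$
J(P)=\gamma(P)-\eta\sum_{V\in\mathcal V}\gamma_V(\pi_VP).
$$
It exists by Blaschke's selection theorem, since Gaussian measure is continuous on compact convex sets in the Hausdorff metric. We have
$$
\gamma(P)\ge J(P)\ge J(P_0)\ge1-2e^{-8D}-2e^D\eta=1-4e^{-8D}.
$$
If $h_P(x)<R$ for a unit vector $x$, then
$$
1-\gamma(P)\ge\PP(g_1>R)\ge(2\pi)^{-1/2}e^{-(R+1)^2/2}\ge(2\pi)^{-1/2}e^{-2D}>4e^{-8D},
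$$
which is impossible. This proves (i), and (ii) follows from $P\subseteq P_0$.

Fix $V\in\mathcal V$, and let $f(u)$, $u\in V$, be the measure of the slice in (iii). The function $f$ is even, and it is log-concave by Pr\'ekopa's theorem on marginals \cite{p}. It is upper semicontinuous by Fatou's lemma, because $P$ is closed. Hence $K=\{f\ge\eta\}$ is a symmetric compact convex subset of $\pi_VP$. It is nonempty because $\int f\,d\gamma_V=\gamma(P)>\eta$.

Suppose that $U=\pi_VP\setminus K$ is nonempty. Since $\pi_VP$ is a body in $V$ and $K$ is closed, $\gamma_V(U)>0$. The set $P'=P\cap\pi_V^{-1}K$ is admissible, and
$$
\gamma(P)-\gamma(P')=\int_Uf\,d\gamma_V<\eta\gamma_V(U)=\eta\big(\gamma_V(\pi_VP)-\gamma_V(\pi_VP')\big).
$$
The other projections can only shrink. So $J(P')>J(P)$, a contradiction.\done

For a closed convex set $P$ with $h_P(a)<\infty$, write $F_a(P)=\{\theta\in P:\ip{\theta}{a}=h_P(a)\}$. The next lemma turns proximity to these faces into inequality (\ref{weak}).

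\begin{lemma}\label{norm}
Let $P\supseteq RB_2$ be closed, convex and symmetric, and let $G\subseteq P$ be a body. Define
$$
Q=P\cap(G+16RB_2),\qquad\ns{x}=h_Q(x)/R.
$$
This is a norm with $\max\{\nt{x},h_G(x)/R\}\le\ns{x}\le h_P(x)/R$. If every point of a nonempty set $G'\subseteq G$ is within distance $16R$ of $F_a(P)$, then
\begin{align}
\ns{a+v}\ge\ns{a}+h_{G'}(v)/R-16\nt{v}\qquad\text{for all }v. \label{local}
\end{align}
If this holds with $G'=G$, then $a$ satisfies (\ref{weak}) with $L=16$.
\end{lemma}

\head{Proof.} The set $Q$ is a body with $RB_2\cup G\subseteq Q\subseteq P$, which gives the first claim. Given $\theta\in G'$, choose $\theta'\in F_a(P)$ with $\nt{\theta'-\theta}\le16R$. Then $\theta'\in Q$, so
$$
h_Q(a+v)\ge h_P(a)+\ip{\theta'}{v}\ge h_Q(a)+\ip{\theta}{v}-16R\nt{v}.
$$
The supremum over $\theta$ gives (\ref{local}). The last claim follows from $h_G(v)\ge h_Q(v)-16R\nt{v}$.\done

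\begin{theorem}\label{cone}
Let $\cA$ be a cone and $\cN\subseteq\cA$ a nonempty finite set of unit vectors. Let
$$
D\ge\max\{1,\ \log|\cN|,\ w((\cA-\cA)\cap B_2)^2\}.
$$
There is a norm $\ns{\cdot}\ge\nt{\cdot}$ such that:\\
(i) $\ns{z}\le5\nt{z}$ for $z\in\cA-\cA$, and $w(B_\sharp)\le3\sqrt D$;\\
(ii) $(\R^N,\R\cN,\ns{\cdot})$ is a weak CS space with bound $16$, where $\R\cN$ is the union of the lines spanned by the points of $\cN$.\\
If $\cA$ is a union of at most $e^D$ subspaces, the norm can be chosen so that also:\\
(iii) for every $a\in\cA$ there is a norm $\lVert\cdot\rVert_a$, whose unit ball has Gaussian width at most $3\sqrt D$, such that $\ns{a+v}\ge\ns{a}+\lVert v\rVert_a-16\nt{v}$ for all $v$.
\end{theorem}

\head{Proof.} Let $\mathcal V$ consist of the lines spanned by the points of $\cN$ and, in case (iii), of the nonzero subspaces forming $\cA$. Take $P$ from Lemma \ref{trim}, and write $F_a=F_a(P)$.

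Let $a\in V\in\mathcal V$, and let $u$ maximize $\ip{\cdot}{a}$ over $\pi_VP$. Then $F_a\supseteq u+S$, where $S=\{h\in V^\perp:u+h\in P\}$. Since $V\subseteq\cA-\cA$, we have $\nt{u}\le5R$ and $\E\nt{\pi_Vg}\le R$. By Lemma \ref{trim}(iii) and (\ref{iso}),
$$
\E\dist(g,F_a)\le\E\nt{\pi_Vg}+\nt{u}+\E\dist(\pi_{V^\perp}g,S)\le(6+\sqrt{18})R\le11R.
$$
Hence $\gamma\{\theta:\dist(\theta,F_a)>16R\}\le e^{-25D/2}$. Define
\begin{align*}
G&=\{\theta\in P:\dist(\theta,F_b)\le16R\text{ for all }b\in\cN\cup(-\cN)\},\\
G_a&=\{\theta\in G:\dist(\theta,F_a)\le16R\text{ and }\dist(\theta,F_{-a})\le16R\}.
\end{align*}
Both sets are compact and convex, and they are symmetric because $F_{-b}=-F_b$. Moreover
$$
\gamma(G)\ge\gamma(G_a)\ge1-4e^{-8D}-(2e^D+2)e^{-25D/2}\ge\tfrac12.
$$
Let $\ns{\cdot}$ be the norm that Lemma \ref{norm} associates with $P$ and $G$. Then (i) follows from Lemma \ref{trim}(ii) and (\ref{gauge}). Part (ii) is the case $G'=G$, since $F_{tb}=F_b$ for $t>0$ and $F_0=P$. Part (iii) is (\ref{local}) with $G'=G_a$ and $\lVert\cdot\rVert_a=h_{G_a}/R$, together with (\ref{gauge}).\done

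\section{Every finite union of subspaces is a weak CS space}
A union bound cannot handle the infinitely many faces that arise from a subspace. We replace it by a density increment argument, which reaches every face in boundedly many steps.

Let $\cA=V_1\cup\dots\cup V_M$ with $1\le\dim V_i\le k$. Concentration for the $M^2$ variables $\nt{\pi_{V_i+V_j}g}$ gives
\begin{align}
w((\cA-\cA)\cap B_2)^2\le\big(\sqrt{2k}+2\sqrt{\log M}\big)^2\le4k+8\log M. \label{uos}
\end{align}

\begin{theorem}\label{exact}
Put $D=4k+8\log M$. There is a norm $\ns{\cdot}\ge\nt{\cdot}$ such that $(\R^N,\cA,\ns{\cdot})$ is a weak CS space with bound $16$, $\ns{a}\le5\nt{a}$ for $a\in\cA$, and $w(B_\sharp)\le108D$.
\end{theorem}

\head{Proof.} Take $P$ from Lemma \ref{trim} with $\mathcal V=\{V_1,\dots,V_M\}$, and enlarge it to
$$
\widehat P=\{\theta:\ip{\theta}{b}\le h_P(b)\text{ for all }b\in\cA\}.
$$
Then $h_{\widehat P}=h_P$ on $\cA$. For nonempty $I\subseteq\{1,\dots,M\}$, let $\pi_I$ project onto $\sum_{j\in I}V_j$. Let $G$ be the intersection of
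$$
\{\theta:\nt{\pi_I\theta}\le\sqrt{|I|}/6\text{ for all }I\}
$$
with a large centered ball. We have $\PP(\nt{\pi_Ig}>6R\sqrt{|I|})\le e^{-25|I|D/2}$, and there are at most $e^{nD}$ sets $I$ of size $n$. So $\gamma(36RG)\ge1/2$ if the ball is large enough. Also $G\subseteq\widehat P$, because $\ip{\theta}{b}\le\nt{b}/6\le h_P(b)$ for $\theta\in G$ and $b\in\cA$.

Let $\ns{\cdot}$ be the norm that Lemma \ref{norm} associates with $\widehat P$ and $G$. By (\ref{gauge}), $w(B_\sharp)\le R\cdot36R\cdot3=108D$. It remains to prove that
\begin{align}
\dist(\theta,F_a(\widehat P))\le16R\qquad\text{for all }\theta\in G,\ a\in\cA. \label{goal}
\end{align}

Fix $\theta\in G$ and $a\in V_i$. Put $E_0=V_i$, and let $u_0$ maximize $\ip{\cdot}{a}$ over $\pi_{V_i}P$, so that $\nt{u_0}\le5R$. We construct subspaces $E_0\subset E_1\subset\cdots$ and points $u_n\in E_n$ with $\pi_{V_i}u_n=u_0$. Write
$$
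S_n=\{h\in E_n^\perp:u_n+h\in\widehat P\},\qquad f_n=\gamma_{E_n^\perp}(S_n),\qquad\theta_n=u_n+\pi_{E_n^\perp}\theta.
$$
Lemma \ref{trim} gives $f_0\ge e^{-9D}$. We stop as soon as $\theta_n\in\widehat P$.

Suppose that $f_n>0$ and $\theta_n\notin\widehat P$. Choose $b\in\cA$ with $\ip{\theta_n}{b}>h_P(b)$. Every $h\in S_n$ then satisfies $\ip{h}{\pi_{E_n^\perp}b}<\ip{\theta}{\pi_{E_n^\perp}b}$. As $S_n\ne\emptyset$, the vector $\pi_{E_n^\perp}b$ is nonzero. Let $q_{n+1}$ be its normalization, and set
$$
E_{n+1}=E_n+\R q_{n+1},\qquad\xi_{n+1}=\ip{\theta}{q_{n+1}}.
$$
Let $\psi(t)=\gamma_{E_{n+1}^\perp}\{h:u_n+tq_{n+1}+h\in\widehat P\}$. This function vanishes for $t\ge\xi_{n+1}$, so $f_n=\int_{-\infty}^{\xi_{n+1}}\psi\,d\gamma_\R$. For every real $\xi$,
$$
\int_{-\infty}^{\xi}e^{t^2/8}\,d\gamma_\R(t)\le\frac1{\sqrt3}+\frac{|\xi|}{\sqrt{2\pi}}\le e^{|\xi|-1/2}.
$$
Comparing the two integrals, we find $t_{n+1}$ with
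$$
\psi(t_{n+1})\ge f_n\exp\big(t_{n+1}^2/8+1/2-|\xi_{n+1}|\big).
$$
Put $u_{n+1}=u_n+t_{n+1}q_{n+1}$, so that $f_{n+1}=\psi(t_{n+1})>0$.

The space $E_n$ lies in a sum of at most $n+1$ of the $V_j$. Hence $\nt{\pi_{E_n}\theta}\le\sqrt{n+1}/6$. Since the $q_l$ are orthonormal, $\sum_{l\le n}|\xi_l|\le\sqrt{n(n+1)}/6\le n/4$. Therefore
$$
0\ge\log f_n\ge-9D+\frac18\sum_{l\le n}t_l^2+\frac n4.
$$
So the construction stops at some $n\le36D$, with $\sum_{l\le n}t_l^2\le72D$. At that point $\theta_n\in\widehat P$ and $\pi_{V_i}\theta_n=u_0$, which means that $\theta_n\in F_a(\widehat P)$. Finally,
$$
\nt{\theta_n-\theta}\le\nt{u_n}+\nt{\pi_{E_n}\theta}\le\sqrt{97D}+\sqrt{37D}/6\le16R.
$$
This proves (\ref{goal}).\done

\section{Recovery results via RWP}
In this section $\Phi$ is an $m\times N$ matrix with independent $N(0,1)$ entries, and
$$
\alpha_p(m,t)=m^{1/p}\sqrt{\min\{p,\log(m/t)\}}.
$$
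We use Gordon's comparison theorem \cite{g} in the form given in \cite{toh}.

\begin{lemma}[\cite{g,toh}]\label{gordon}
Let $X\subset\R^N$ and $Y\subset\R^m$ be compact, let $\psi$ be continuous on $X\times Y$, and let $g'\in\R^m$, $h\in\R^N$ be independent standard Gaussian vectors. For every real $\lambda$,
$$
\PP\Big(\min_{x\in X}\max_{y\in Y}\,[\ip{y}{\Phi x}+\psi]<\lambda\Big)\le2\,\PP\Big(\min_{x\in X}\max_{y\in Y}\,[\nt{x}\ip{g'}{y}+\nt{y}\ip{h}{x}+\psi]<\lambda\Big).
$$
By transposition, the same holds with $\min_y\max_x$ on both sides.
\end{lemma}

\begin{theorem}\label{gauss}
Let $\ns{\cdot}$ be any norm on $\R^N$. Suppose that $T=\rho^{-1}B_\sharp\cap\mathbb S^{N-1}$ is nonempty, and put $w=w(T)$.\\
(i) Let $t\ge\max\{1,w^2\}$ and $m\ge c_0t$. With probability at least $1-e^{-t}$, $\Phi$ has the $(p,\rho,c\,\alpha_p(m,t))$-RWP over $B_\sharp$ for all $1\le p\le\infty$.\\
(ii) Let $\bar\alpha$ be the supremum of the $\alpha\ge0$ for which $\Phi$ has the $(p,\rho/4,\alpha)$-RWP over $B_\sharp$. Then
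$$
\E\bar\alpha\le Cm^{1/p}\sqrt{\min\{p,\log(e+m/w^2)\}}.
$$
If $m\le w^2/36$, then $\bar\alpha=0$ with probability at least $1-6e^{-m/2}$.
\end{theorem}

Theorem 4 of \cite{zy} is part (i) for the $\ell_1$ norm and $t=m/c_0$. The last assertion of (ii) concerns the diameter of a random section, a well-studied quantity (see \cite{gltv}), and is included for completeness.

\head{Proof.} (i) For $1\le r\le m$, let $Y_r$ be the set of vectors in $\R^m$ with $r$ entries equal to $\pm r^{-1/2}$ and the others zero. Choosing the largest coordinate in each of $r$ blocks of length $\lfloor m/r\rfloor$ gives
$$
w(Y_r)\ge4b_r,\qquad b_r=\kappa\sqrt{r\log(em/r)},
$$
with an absolute constant $\kappa>0$. If $b_r\ge w$, then Lemma \ref{gordon} and concentration yield
$$
\PP\Big(\min_{x\in T}h_{Y_r}(\Phi x)<b_r\Big)\le2\,\PP\big(h_{Y_r}(g')-h_T(h)<b_r\big)\le4e^{-b_r^2/2}\le4e^{-\kappa^2r/2}.
$$
For a large absolute constant $K$, every $r\in[Kt,m]$ has $b_r\ge w$, and these probabilities sum to at most $e^{-t}$. Outside the exceptional event, H\"older's inequality gives
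$$
\np{\Phi x}\ge r^{1/p-1/2}b_r=\kappa r^{1/p}\sqrt{\log(em/r)}
$$
for all such $r$, all $x\in T$ and all $p$. Let $c_0=K^2$, $q=\min\{p,\log(m/(Kt))\}$ and $r=\lceil me^{-q}\rceil$. Then $Kt\le r\le m$, $r^{1/p}\ge m^{1/p}/e$ and $\log(em/r)\ge q\ge\frac12\min\{p,\log(m/t)\}$. Thus $\np{\Phi x}\ge c\,\alpha_p(m,t)$ on $T$, which implies the RWP by homogeneity.

(ii) Fix $x_0\in T$, and let $X$ be the projection of $\operatorname{conv}T$ onto $x_0^\perp$. For $x\in X$ we have $\nt{x}\le1$, $\nt{x_0+x}\ge1$ and $\ns{x_0+x}\le3/\rho$. Put $g=\Phi x_0$, which is independent of the restriction of $\Phi$ to $x_0^\perp$. The definition of the RWP gives
$$
\bar\alpha\le\beta:=\min_{x\in X}\np{g+\Phi x}.
$$
Let $Y$ be the unit ball of the norm dual to $\ell_p$. By the minimax theorem and the symmetry of $Y$,
$$
-\beta=\min_{y\in Y}\max_{x\in X}\,[\ip{y}{\Phi x}+\ip{y}{g}].
$$
Apply Lemma \ref{gordon} conditionally on $g$. Put $W=h_X(h)$, so that $\E W\ge w-1$. Taking the $x$ that attains $W$ bounds the comparison process below by
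$$
\min_{y\in Y}\big[W\nt{y}-|\ip{g}{y}|-|\ip{g'}{y}|\big]\ge-\Delta(g)-\Delta(g'),
$$
where $\Delta(z)$ is the $\ell_p$ distance from $z$ to the Euclidean ball of radius $W/2$. Consequently,
\begin{align}
\PP(\beta>\lambda)\le2\,\PP(\Delta(g)+\Delta(g')>\lambda)\qquad\text{for }\lambda\ge0. \label{comp}
\end{align}
If $w\ge6\sqrt m$, each of the events $W<4\sqrt m$, $\nt{g}>2\sqrt m$ and $\nt{g'}>2\sqrt m$ has probability at most $e^{-m/2}$. So (\ref{comp}) with $\lambda=0$ proves the last assertion.

Since $0\in X$, we always have $\E\beta\le\E\np{g}\le Cm^{1/p}\sqrt{\min\{p,\log(e+m)\}}$. This suffices if $p\le2$ or $w\le2$. Otherwise put $\tau=\sqrt{2\log(e+16m/w^2)}$, and let $z$ have entries $\operatorname{sign}(g_i)(|g_i|-\tau)_+$. Then $\E\nt{z}^2\le me^{-\tau^2/2}\le w^2/16$, so $\E\nt{z}\le\E W/2$. As $p\ge2$,
$$
\Delta(g)\le\tau m^{1/p}+(\nt{z}-W/2)_+.
$$
Both $\nt{z}$ and $W$ have variance at most $1$, so the last term has mean at most $3/2$. Integrating (\ref{comp}) gives $\E\beta\le4\tau m^{1/p}+6$. The two bounds on $\E\beta$ together prove the claim.\done

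We can now state the main recovery result. For $0<\delta<1$, let $N_\delta$ be the least size of a Euclidean $\delta$-net of $\cA\cap\mathbb S^{N-1}$ with points in that set. We say that \emph{recovery holds at $a$ with residual $r$} if, for all $1\le p\le\infty$, $x^\natural\in\R^N$, $\varepsilon\ge0$ and $\np{e}\le\varepsilon$, every solution of (\ref{prog}) satisfies
$$
\nt{x^\star-x^\natural}\le\frac1{16}\ns{x^\natural-a}+\frac{C\varepsilon}{\alpha_p(m,t)}+r.
$$

\begin{theorem}\label{main}
Let $m\ge c_0t$. In each of the following cases there is a norm $\ns{\cdot}\ge\nt{\cdot}$, depending only on $\cA$ (and on $\delta$ in (i)), such that $\ns{a}\le5\nt{a}$ on $\cA$ and the stated conclusion holds.\\
(i) Let $\cA$ be any cone, and let $t\ge\max\{1,\log N_\delta,w((\cA-\cA)\cap B_2)^2\}$. With probability at least $1-e^{-t}$, recovery holds at all $a\in\cA$ with residual $\delta\nt{a}$.\\
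(ii) Let $\cA$ be a union of $M$ subspaces of dimension at most $k$, and let $t\ge4k+8\log M$. For each $a\in\cA$, with probability at least $1-e^{-t}$, recovery holds at $a$ with residual $0$.\\
(iii) Let $\cA$ be as in (ii), and let $t\ge(4k+8\log M)^2$. With probability at least $1-e^{-t}$, recovery holds at all $a\in\cA$ with residual $0$.
\end{theorem}

\head{Proof.} For (i), use Theorem \ref{cone} with a minimal $\delta$-net $\cN$ and the least admissible $D$. For (ii), use Theorem \ref{cone}(iii) with a one-point set $\cN$ and $D=4k+8\log M$, which is admissible by (\ref{uos}). For (iii), use Theorem \ref{exact}. Let $B$ be $B_\sharp$ in cases (i) and (iii), and the unit ball of $\lVert\cdot\rVert_a$ in case (ii). In each case $w(B)\le108\sqrt t$.

Apply Theorem \ref{gauss}(i) to $B$ with $\rho=1/64$, and with $(64\cdot108)^2t$ in place of $t$. (If $T$ is empty, the RWP is trivial.) After adjusting $c_0$ and $c$, we get the $(p,1/64,c\,\alpha_p(m,t))$-RWP over $B$ for all $p$, with probability at least $1-e^{-t}$. Now use Lemma \ref{det} with $L=16$, for which $2\rho/(1-2\rho L)=1/16$. This proves (ii) and (iii).

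In case (i) it gives recovery with residual $0$ at every point of $\R\cN$. For $a\in\cA$, choose $a_0\in\R\cN$ with $\nt{a-a_0}\le\delta\nt{a}$. Since $a-a_0\in\cA-\cA$, we have $\ns{x^\natural-a_0}\le\ns{x^\natural-a}+5\delta\nt{a}$, and (i) follows.\done

\head{Remark 2} For a union of subspaces, $N_\delta\le M(3/\delta)^k$, so (i) needs $m\ge C(k\log(3/\delta)+\log M)$. Thus, once $m\ge C(k+\log M)$, the relative residual in the uniform bound can be made as small as $e^{-cm/k}$. For a union of lines it can be taken to be $0$.

\head{Example 1} Let $\cA=\{\Psi z:\lVert z\rVert_{\ell_0}\le s\}$, where $\Psi$ is an arbitrary dictionary with $n$ columns. Then $k\le s$ and $\log M\le s\log(en/s)$. So a single norm recovers any given $a\in\cA$ from $O(s\log(en/s))$ measurements, with no coherence or frame assumption on $\Psi$.

\head{Example 2} Let $\cA$ consist of the $n\times n$ matrices of rank at most $r$ with at most $s$ nonzero rows and columns. The covering bound of \cite{cp} gives $N_\delta\le\binom ns^2(9/\delta)^{(2s+1)r}$. Differences have rank at most $2r$ and lie in a $2s\times2s$ block, so $w((\cA-\cA)\cap B_2)^2\le C(rs+s\log(en/s))$. Hence (i) holds with $O(rs\log(9/\delta)+s\log(en/s))$ measurements. For comparison, exact recovery by combinations of the $\ell_1$ and nuclear norms needs the order of $\min\{s^2,rn\}$ measurements \cite{ojfeh}.

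\medskip
Finally, we record the improvement for ordinary $\ell_1$ minimization.

\begin{cor}
Let $1\le s\le N$, $0<\eta<1$, $t=s\log(eN/s)+\log(1/\eta)$ and $m\ge c_0t$. With probability at least $1-\eta$, for all $1\le p\le\infty$, $x^\natural$ and $\np{e}\le\varepsilon$, every solution of (\ref{prog}) with $\ns{\cdot}=\lVert\cdot\rVert_{\ell_1}$ satisfies
$$
\nt{x^\star-x^\natural}\le\frac{\sigma_s(x^\natural)_1}{\sqrt s}+\frac{C\varepsilon}{m^{1/p}\sqrt{\min\{p,\log(m/t)\}}},
$$
where $\sigma_s(x^\natural)_1$ is the $\ell_1$ distance from $x^\natural$ to the $s$-sparse vectors.
\end{cor}

\head{Proof.} The $s$-sparse vectors form a CS space with $L=\sqrt s$, and for $\rho=1/(4\sqrt s)$ we have $w(T)^2\le Cs\log(eN/s)$ \cite{cm}. Apply Theorem \ref{gauss}(i) with a constant multiple of $t$, and then Theorem \ref{char}.\done

\section{Conclusion}
We extended the RWP characterization of \cite{cm,zy} to weak CS spaces. We showed that every finite union of subspaces is such a space, and that every cone is close to one, with width bounds that do not involve the ambient dimension. As a result, convex minimization attains the measurement count $k+\log M$ of the general nonconvex decoders, exactly for each signal and uniformly up to an exponentially small residual. We also found the sharp dependence on $p$ of the Gaussian RWP constant. We do not know whether the square in Theorem \ref{main}(iii) can be removed.

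\end{document}
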